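# Conformal Prediction under Bandit Sampling: The Price of Validity Is the Optimal Exploration Bonus

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction assumes a calibration sample fixed in advance. A bandit policy instead uses the data to choose both the sample sizes and the arm to be predicted. We determine what this costs when the policy is arbitrary and unknown. With $K\ge2$ arms, the usual arm-wise conformal bound at level $\alpha$ fails with probability at most $\alpha KH_{K-1}/(K-1)$, where $H_K$ is the harmonic number. This factor equals $2$ for two arms and is sharp up to an additive $O(\log K/K)$. We then construct a bound that fails with probability at most $\alpha$ at every round, under every policy and all reward distributions. It differs from the usual bound by one rank when only one arm has been sampled. Our main theorem finds the smallest correction with these two properties, including its leading constant, simultaneously for all allocations of the sample. For a rarely sampled arm, this correction is the KL-UCB exploration bonus. Greedy play on our bounds attains the optimal logarithmic regret constant for upper-quantile bandits, with valid coverage at every round and polylogarithmic total excess coverage.

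## 1 Introduction

In a stochastic multi-armed bandit, a learner samples one of $K$ unknown distributions at each round. Classical policies add an exploration bonus to an estimate of each arm's value. The theory of Lai and Robbins (1985) determines how large the bonus must be, and KL-UCB attains that size (Garivier and Cappé, 2011). Similar policies exist when the value is a quantile (Szörényi et al., 2015).

Recent work uses conformal prediction bounds as arm values (Cuonzo and Deliu, 2025; Du and Xu, 2026). On an i.i.d. continuous sample of size $n$, such a bound covers the next observation with probability between $1-\alpha$ and $1-\alpha+1/(n+1)$ (Vovk et al., 2005; Lei et al., 2018). Our starting point is ACP-UCB1 of Du and Xu. It adds a UCB bonus, tuned with a density lower bound, to a conformal-style upper endpoint and has logarithmic regret. Du and Xu point out that the calibration data are generated by the policy, and their analysis concerns regret only. This leaves two questions. Does conformal coverage survive bandit sampling? Are calibration and exploration really separate ingredients?

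Existing guarantees do not settle these questions. Weighted and resampling methods give finite-sample coverage on adaptively collected data, but they need the sampling mechanism (Fannjiang et al., 2022; Nair and Janson, 2023; Prinster et al., 2024). The bounds of Barber et al. (2023) contain a total-variation error. Adaptive conformal inference controls a time average (Gibbs and Candès, 2021).

The closest tools are quantile confidence sequences (Howard and Ramdas, 2022) and time-uniform conformal sets (Scharfstein and Kuchibhotla, 2026), which tolerate unknown stopping rules. Their margin is at least of order $s^{-1/2}$ for an arm with $s$ observations, even if that arm was pulled at every round. They therefore lose the $1/n$ accuracy of conformal prediction, and their excess coverage over $N$ rounds is at least of order $\sqrt N$.

We show that this accuracy can be kept. Under any policy, the probability transforms of all observed rewards form one i.i.d. uniform sample, and conformal prediction on this pooled sample is valid. The learner can order the transforms only within an arm, so it must bound the pooled rank from partial information. Suppose an arm received $s$ of $n$ pulls and the other arms received $d=n-s$. When $d\to\infty$ and $s\gg\log n$, we prove that the smallest possible excess coverage is

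$$
(1+o(1))\,\frac dn\sqrt{\frac{\alpha(1-\alpha)}{\min(s,d)}\log\frac{d^2}{\min(s,d)}}. \tag{1}
$$

When $s$ is of order $\log n$, the level must instead be lowered to the solution $p$ of $s\,\mathrm{kl}(p,\alpha)=\log n$. This is the equation behind KL-UCB, obtained here from coverage requirements alone.

Our contributions are as follows. First, we bound the miscoverage of uncorrected conformal prediction under every policy. Second, we give an explicit correction with finite-sample validity. Third, we prove matching upper and lower bounds on the necessary correction. Finally, we show that validity and $1/n$ accuracy together force optimism, and that greedy play on our endpoint is asymptotically optimal.

## 2 Problem Formulation

This section specifies the sampling model, the requirements on a prediction bound, and the performance criteria.

### 2.1 Stochastic Bandit Model

There are $K\ge2$ arms with distribution functions $F_1,\dots,F_K$. The $s$-th pull of arm $j$ returns
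$$Y_{j,s}=F_j^{-1}(1-V_{j,s}),$$
where the $V_{j,s}$ are independent and uniform on $[0,1]$. At round $t$, a policy selects $I_t$ from the past and independent randomness, and then observes $Y_t$. Let $T_j(t)$ count the pulls of arm $j$ through round $t$. When discussing arm $j$ at round $t$, we write
$$n=t-1,\qquad s=T_j(n),\qquad d=n-s.$$

Fix $\alpha\in(0,1)$ and put $\sigma^2=\alpha(1-\alpha)$. We write $\mathrm{kl}$ for the Bernoulli relative entropy. In asymptotic statements, $K$ and $\alpha$ are fixed.

### 2.2 Valid and Tight Endpoint Rules

An *endpoint rule* assigns to arm $j$ an extended real number $U_{j,t}$. This is a deterministic measurable function of $j$, $t$ and $Y_{j,1},\dots,Y_{j,s}$. A rule of *rank* $k$ returns the $k$-th largest of these rewards, interpreted as $+\infty$ if $k\le0$. The *standard conformal rule* has rank $\lfloor\alpha(s+1)\rfloor$.

A rule is **valid** if
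$$\mathbb P(Y_t>U_{I_t,t})\le\alpha$$
for every round, every policy and all $F_1,\dots,F_K$.

A rule is **tight** if there is an integer $C\ge0$ such that, whenever $s=n$, its endpoint is at most the endpoint of rank $\lfloor\alpha t\rfloor-C$. A valid and tight rule thus keeps the $O(1/n)$ accuracy of conformal prediction on a single i.i.d. sample.

Central intervals follow by treating $Y$ and $-Y$ at level $\alpha/2$. The coverage results also apply to any conformity scores that are i.i.d. within arms in the sense of Section 2.1.

### 2.3 Excess Coverage and Upper-Tail Regret

For a continuous $F_j$, the *excess coverage* of a rule is
$$b(s,d)=\alpha-\mathbb E[1-F_j(U_{j,t})],$$
where $U_{j,t}$ is computed from a fixed number $s$ of rewards and $t=s+d+1$. For a rule of rank $k\ge0$, it equals $\alpha-k/(s+1)$.

Following Du and Xu (2026), whose $\alpha/2$ is our $\alpha$, the value of arm $j$ is $q_j=F_j^{-1}(1-\alpha)$. If arm $A$ has the largest value, the regret at horizon $N$ is $\sum_j(q_A-q_j)\,\mathbb ET_j(N)$.

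## 3 Methodology

We first describe an unobservable benchmark. We then approximate it with observable ranks and define the arm selection rule.

### 3.1 Pooled Conformal Benchmark

Let $V_t=V_{I_t,T_{I_t}(t)}$ be the uniform variable used at round $t$. It is uniform given $I_t$ and all earlier rounds. Hence $V_1,V_2,\dots$ are i.i.d. under every policy.

Let $V_{(k)}$ be the $k$-th smallest of $V_1,\dots,V_n$, with $V_{(k)}=0$ for $k\le0$ and $V_{(k)}=1$ for $k>n$. Define $V^{j,s}_{(k)}$ in the same way from $V_{j,1},\dots,V_{j,s}$. A rule that uses rank $k=k(s,t)$ satisfies
$$
\mathbb P(Y_t>U_{I_t,t})\le\mathbb EM,\qquad M=V^{I_t,s}_{(k)}, \tag{2}
$$
with equality for continuous distributions.

The law of $M$ depends on the policy, but $\mathbb EV_{(k_0)}=k_0/t$ for every fixed $0\le k_0\le n$. We therefore choose $k$ so that $M$ exceeds $V_{(k_0)}$ by very little.

### 3.2 Corrected Conformal Endpoint

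Set $k_0=\lfloor\alpha t\rfloor-1$. If $k_0\le0$ or $s=0$, return $+\infty$. Otherwise define
$$
a=\frac{k_0}n,\quad \Lambda=\log(8Kt),\quad \gamma=\sqrt{\frac\Lambda{2n}},\quad x_-=\max(a-\gamma,0),\quad x_+=\min(a+\gamma,1).
$$

The first candidate rank controls the arm's own sample and is useful when $s$ is small:
$$
L(s)=\Big(1+\frac1\Lambda\Big)\log\frac{8Kt\Lambda^2}{\sqrt s},\qquad
p_s=\min\{p\in[0,x_-]:s\,\mathrm{kl}(p,x_-)\le L(s)\},\qquad
k^{\rm own}=\lfloor sp_s\rfloor .
$$

The second subtracts from $k_0$ an allowance for the pooled ranks held by other arms. It is useful when $d$ is small. With $r_0=0$ and, for $d\ge1$,
$$\rho_d=\sqrt{\log d}+10\sqrt K,\qquad r_d=\rho_d\sqrt{x_+(1-x_+)d}+\rho_d^2,$$
set
$$k^{\rm pool}=k_0-\lceil(a+2\gamma)d+r_d\rceil .$$

The **pooled conformal endpoint** (PCE) is the rule of rank $\max(k^{\rm own},k^{\rm pool})$. This rank lies between $0$ and $s$ and depends only on $s,t,K$ and $\alpha$.

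### 3.3 Arm Selection Rule

PCE can accompany any policy. To optimize the upper tail, we use the *greedy policy*
$$I_t\in\arg\max_jU_{j,t},$$
with arbitrary tie-breaking and no added bonus.

## 4 Theoretical Analysis

No density assumptions are needed below. All proofs are in Appendix A.

### 4.1 Coverage Without Correction

**Theorem 1.** *For every policy, all reward distributions and every $t$, the standard conformal rule satisfies*
$$
\mathbb P(Y_t>U_{I_t,t})\le c_K\alpha,\qquad c_K=\frac{KH_{K-1}}{K-1}=H_K+\frac{H_K-1}{K-1}.
$$
*The bound also holds if $t$ is chosen by a stopping rule applied to the earlier rounds. In that form it holds for a single arm with $c_1=\pi^2/6$. No constant smaller than $H_K$ works for all $\alpha$.*

The inflation is therefore logarithmic in $K$. The lower bound comes from a simple policy that samples all arms equally and selects the smallest endpoint.

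### 4.2 Main Coverage Guarantee

For $s,d\ge1$, put $m=\min(s,d)$ and $\ell=\log(d/\sqrt m)$. Define
$$
b^\star(s,d)=\max\Big\{b\in[0,\alpha]:\ \mathrm{kl}(\alpha-b,\alpha)\le\Big(\frac dn\Big)^2\frac\ell m\Big\}. \tag{3}
$$
When $\ell/m\to0$, this is the expression in (1).

**Theorem 2.** *PCE is valid and tight. As $d\to\infty$, its excess coverage is $O(b^\star)$ uniformly in $s\ge1$. It is at most $(1+o(1))b^\star$ if also $s/n\to0$ or $s/n\to1$.*

The next theorem is our main result.

**Theorem 3.** *The following statements hold as $d\to\infty$, uniformly in $s\ge1$.*

*(a) Every valid and tight rule satisfies $b(s,d)\ge(1-o(1))\,b^\star(s,d)$ for every continuous reward distribution.*

*(b) There is a single valid and tight rank rule with $b(s,d)\le(1+o(1))\,b^\star(s,d)$.*

One might expect a trade-off, in which being more conservative at some sample sizes allows savings at others. Theorem 3 shows that there is none to first order, since one rule is optimal at all allocations.

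The profile changes form at $s=n/2$ because a policy can bias coverage in two ways. It can stop sampling an arm whose endpoint happens to be low, which determines the correction for $s\le n/2$. It can also abandon an arm whose endpoint happens to be high, which determines the correction for $s\ge n/2$.

### 4.3 Comparison With UCB Exploration

For $s=t^{o(1)}$, the constraint in (3) becomes $s\,\mathrm{kl}(\alpha-b,\alpha)\le(1+o(1))\log t$. The corresponding empirical quantile is, up to rounding, the largest $y$ at which the KL-UCB index of the indicators $\mathbf 1\{Y_{j,r}>y\}$ still reaches $\alpha$.

**Theorem 4.** *Let all $F_j$ be continuous, and put $\pi_j=1-F_j(q_A)$.*

*(a) For every valid and tight rule, every policy and every $y<q_A$,*
$$\mathbb P(U_{A,t}\le y)=O(1/t).$$

*(b) Under greedy play on PCE, every arm with $\pi_j<\alpha$ satisfies*
$$\limsup_{N\to\infty}\frac{\mathbb ET_j(N)}{\log N}\le\frac1{\mathrm{kl}(\pi_j,\alpha)}.$$
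*The same constant is a lower bound on the limit inferior for any policy whose expected number of suboptimal pulls is $N^{o(1)}$ on every continuous instance.*

*(c) Under any policy with $\mathbb E[N-T_A(N)]=O(\log N)$, PCE satisfies*
$$0\le\alpha N-\sum_{t\le N}\mathbb P(Y_t>U_{I_t,t})=O(\log^3N).$$

Part (a) says that every valid and tight rule is optimistic. The proof of (b) follows the usual KL-UCB argument, and the new point is that coverage alone dictates the index. Compared with ACP-UCB1, the greedy policy needs neither a density bound nor the horizon. It also has the optimal constant and a coverage guarantee at each round. Part (c) replaces the $\sqrt N$ total excess of time-uniform bounds by a polylogarithmic one.

## 5 Conclusion

Bandit sampling can inflate conformal miscoverage by a factor of about $\log K$. We found the smallest correction that restores validity while preserving conformal accuracy on non-adaptive data. On rarely sampled arms it coincides with the optimal exploration bonus.

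The results concern finitely many arms without contexts, and the lower bound concerns deterministic arm-local rules. The finite-sample constants of PCE are conservative. The refinement in Theorem 3(b) takes effect beyond a sample size that we have not made explicit. Sharp constants when $K$ grows with $n$ remain open.

## References

- Bahadur, R. R. (1966). A note on quantiles in large samples. *Ann. Math. Statist.*
- Barber, R. F., Candès, E., Ramdas, A., and Tibshirani, R. (2023). Conformal prediction beyond exchangeability. *Ann. Statist.*
- Burnetas, A. and Katehakis, M. (1996). Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.*
- Cuonzo, S. and Deliu, N. (2025). Conformal bandits. Preprint.
- Du, C. and Xu, M. (2026). Conformal-style quantile analyses for stochastic bandits. arXiv:2605.07115.
- Fannjiang, C., Bates, S., Angelopoulos, A., Listgarten, J., and Jordan, M. (2022). Conformal prediction under feedback covariate shift for biomolecular design. *PNAS*.
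- Garivier, A. and Cappé, O. (2011). The KL-UCB algorithm for bounded stochastic bandits and beyond. *COLT*.
- Garivier, A., Ménard, P., and Stoltz, G. (2019). Explore first, exploit next: the true shape of regret in bandit problems. *Math. Oper. Res.*
- Gibbs, I. and Candès, E. (2021). Adaptive conformal inference under distribution shift. *NeurIPS*.
- Howard, S. and Ramdas, A. (2022). Sequential estimation of quantiles with applications to A/B testing and best-arm identification. *Bernoulli*.
- Kaufmann, E. and Koolen, W. (2021). Mixture martingales revisited with applications to sequential tests and confidence intervals. *JMLR*.
- Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*
- Lei, J., G'Sell, M., Rinaldo, A., Tibshirani, R., and Wasserman, L. (2018). Distribution-free predictive inference for regression. *JASA*.
- Nair, Y. and Janson, L. (2023). Randomization tests for adaptively collected data. Preprint.
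- Prinster, D., Stanton, S., Liu, A., and Saria, S. (2024). Conformal validity guarantees exist for any data distribution (and how to find them). *ICML*.
- Scharfstein, K. and Kuchibhotla, A. (2026). Time-uniform conformal and PAC prediction. Preprint.
- Szörényi, B., Busa-Fekete, R., Weng, P., and Hüllermeier, E. (2015). Qualitative multi-armed bandits: a quantile-based approach. *ICML*.
- Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

## A Technical Appendices

Write $B_{j,s}(x)=\sum_{r\le s}\mathbf 1\{V_{j,r}\le x\}$. Then $V^{j,s}_{(k)}>x$ exactly when $B_{j,s}(x)<k$.

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $z$ with probability at most $1/z$. We also use the maximal forms of the Hoeffding and Bernstein inequalities, and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality.

Since $2b^2\le\mathrm{kl}(\alpha-b,\alpha)\le b^2/\sigma^2$ and $\ell\ge\frac12\log d$, we have, as $d\to\infty$,
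$$
b^\star\asymp\min\Big(1,\frac dn\sqrt{\frac\ell m}\Big),\qquad \frac{\sqrt m}n=o(b^\star),\qquad e^\ell=O(nb^\star). \tag{4}
$$

### A.1 Auxiliary Lemmas

Lemmas 1 and 2 use the notation of Section 3.2 with $k_0\ge1$. The first uses the peeling argument of Garivier and Cappé (2011).

**Lemma 1.** *The variable $R_1=\max_{j,\,1\le s\le n}\big(V^{j,s}_{(\lfloor sp_s\rfloor)}-x_-\big)_+$ satisfies $\mathbb ER_1\le1/(4t)$.*

*Proof.* If $x_-=0$, then $R_1=0$, so assume $x_->0$. For $u,z>0$ and $x\in(0,1)$,
$$
\mathbb P\big(\exists s\ge u:\ B_{j,s}(x)\le sx,\ \mathrm{kl}(B_{j,s}(x)/s,x)\ge z\big)\le e^{-uz}. \tag{5}
$$
To see this, choose $p\le x$ with $\mathrm{kl}(p,x)=z$; if there is no such $p$, the event is empty. On the event, the likelihood ratio of Bernoulli$(p)$ to Bernoulli$(x)$ reaches $e^{uz}$, so Ville's inequality applies.

Let $u_i=(1+1/\Lambda)^i$. At most $1+2\Lambda\log n\le2\Lambda^2$ blocks $[u_i,u_{i+1})$ cover $[1,n]$. Suppose $s$ is in block $i$ and $V^{j,s}_{(\lfloor sp_s\rfloor)}>x>x_-$. Then $p_s>0$, so $s\,\mathrm{kl}(p_s,x_-)=L(s)$. Also $B_{j,s}(x)<sp_s$. Hence
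$$
\mathrm{kl}(B_{j,s}(x)/s,x)\ge\mathrm{kl}(p_s,x_-)+\mathrm{kl}(x_-,x)\ge\frac{L(u_{i+1})}{u_{i+1}}+2(x-x_-)^2 .
$$
By (5), this happens in block $i$ with probability at most
$$\frac{\sqrt{u_{i+1}}}{8Kt\Lambda^2}\,e^{-2u_i(x-x_-)^2}.$$
The integral over $x>x_-$ is at most $1/(8Kt\Lambda^2)$. Sum over arms and blocks. ∎

The next lemma combines exponential martingales across arms, an idea used by Kaufmann and Koolen (2021). Define
$$
G=\max_{s_1+\dots+s_K\le n}\Big\{\sum_j\big(B_{j,s_j}(x_+)-x_+s_j\big)-r_{s_1+\dots+s_K}\Big\}\ge0 .
$$

**Lemma 2.** *For each fixed integer $0\le g\le k_0$, the variable $R_3(g)=V_{(k_0-g+\lfloor G\rfloor)}-V_{(k_0-g)}$ satisfies $\mathbb ER_3(g)\le1/(8n)$.*

*Proof.* Let $v=x_+(1-x_+)$. If $v=0$, then $G=0$, so assume $v>0$. For $0<\theta<3$, put $\psi(\theta)=v\theta^2/(2(1-\theta/3))$. The variables
$$\sup_{s\ge0}\{\theta(B_{j,s}(x_+)-x_+s)-s\psi(\theta)\},\qquad j\le K,$$
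are independent. By Ville's inequality, each is stochastically smaller than a standard exponential. By Chernoff's bound, their sum exceeds $z\ge K$ with probability at most $e^{-(\sqrt z-\sqrt K)^2}$.

Now $\min_\theta(u\psi(\theta)+z)/\theta=\sqrt{2vuz}+z/3$. Taking $z=\rho^2/2$ with $\rho\ge\sqrt{2K}$ gives
$$
\mathbb P\Big(\max_{\sum s_j\le u}\sum_j\big(B_{j,s_j}(x_+)-x_+s_j\big)>\rho\sqrt{vu}+\frac{\rho^2}6\Big)\le e^{-(\rho-\sqrt{2K})^2/2}. \tag{6}
$$

For an integer $i\ge0$, put $w=i^{1/3}$ and $u=\exp((i+1)^{2/3})$. Let $G_i$ be the maximum defining $G$, restricted to totals $d$ with $e^{w^2}\le d<u$. For these totals, $\log(u/d)\le\min(1,1/w)$. With $\rho'=w-\frac12+5\sqrt K$, it follows that $\rho_d\sqrt d\ge\rho'\sqrt u$ and $\rho_d\ge\rho'$.

Apply (6) with $\rho=\rho'+y$ and note that $\rho'-\sqrt{2K}\ge w+3$. This gives
$$\mathbb P(G_i>y\sqrt u+y^2)\le e^{-(w+3+y)^2/2},\qquad y\ge0 .$$

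Let $\varphi(p)=p\log(e/p)$, which is increasing and subadditive on $[0,1]$. We have $\sqrt u+2y\le2(1+y)e^{w^2/2}$, and $1+(3+z)^2/2\le5.5\,e^{2z/3}$ for $z\ge0$. Substituting $z=y\sqrt u+y^2$ yields
$$
\int_0^\infty\varphi(\mathbb P(G_i>z))\,dz\le11e^{-9/2}e^{-7w/3}\int_0^\infty(1+y)e^{-7y/3}dy\le0.075\,e^{-7w/3}.
$$
Moreover, $\sum_{i\ge0}e^{-7i^{1/3}/3}\le1+6(3/7)^3<1.5$. Therefore
$$\sum_{h\ge1}\varphi(\mathbb P(G\ge h))\le1/8.$$

Each spacing $D$ of the pooled sample satisfies $\mathbb P(D>z)\le e^{-nz}$. For any event $E$, it follows that
$$\mathbb E[D\mathbf 1_E]\le\int_0^\infty\min(\mathbb P(E),e^{-nz})\,dz=\varphi(\mathbb P(E))/n .$$
Apply this to the $h$-th spacing after $V_{(k_0-g)}$ with $E=\{G\ge h\}$, and sum over $h$. ∎

The last lemma is a form of Bahadur's (1966) representation. From now on, $\omega=\sqrt{\log n/n}$.

**Lemma 3.** *Fix $\eta,C>0$. Take $s\in[\eta n,n]$ independent uniforms, and let $S$ be the number below $\alpha$ minus $\alpha s$. With probability $1-O(n^{-4})$, we have $|S|\le2n\omega$, and for all $k$ with $|k/s-\alpha|\le C\omega$ the $k$-th smallest value is $(k-S)/s+o(\omega)$. The error terms are uniform in $s$ and $k$.*

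*Proof.* Let $e(x)$ be the number of values at most $x$, minus $sx$. The $k$-th smallest value $X$ satisfies $X=(k-e(X))/s$. By DKW, $\sup|e|\le2n\omega$ with the stated probability, so $X=\alpha+O(\omega)$. Bernstein's inequality on a grid of mesh $1/n$ gives, with the same order of probability,
$$|e(x)-e(\alpha)|=O(\sqrt{n\omega\log n})=o(n\omega)$$
for all $x$ within $O(\omega)$ of $\alpha$. ∎

### A.2 Proof of Theorem 1

Let $X_j=\sup_sV^{j,s}_{(\lfloor\alpha(s+1)\rfloor)}$. At a fixed or stopped round the new uniform is independent of the past. The miss probability is therefore at most $\mathbb E\max_jX_j$.

The event $X_j>x$ means that $\alpha s-B_{j,s}(x)\ge1-\alpha$ for some $s$. We bound it by the classical ruin argument. For $z>0$, put
$$\theta=\frac z{1-\alpha},\qquad x=\frac{1-e^{-\alpha\theta}}{1-e^{-\theta}}.$$
Then $\exp(\theta(\alpha s-B_{j,s}(x)))$ is a martingale in $s$, so $\mathbb P(X_j>x)\le e^{-z}$.

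Let $f(u)=(1-e^{-u})/u=\int_0^1e^{-uv}dv$. Chebyshev's association inequality gives $f(\alpha\theta)f(z)\le f(\theta)$. Hence $x=\alpha f(\alpha\theta)/f(\theta)\le\alpha/f(z)$.

So the independent variables $X_j$ are stochastically smaller than $\alpha/f(Z_j)$, with $Z_j$ standard exponential. Therefore
$$
\mathbb E\max_jX_j\le\alpha\int_0^\infty Kz(1-e^{-z})^{K-2}e^{-z}\,dz .
$$
For $K=1$, the integral is $\pi^2/6$. For $K\ge2$, it is $K/(K-1)$ times the expected maximum of $K-1$ standard exponentials, which is $H_{K-1}$.

For the lower bound, take identical continuous arms and $\alpha=1/(s+1)$. Pull each arm $s$ times and select the arm with the smallest sample maximum. The miss probability is
$$1-\int_0^1(1-u^s)^K\,du=1-\prod_{i=1}^K\frac{is}{is+1}=(H_K+o(1))\,\alpha$$
as $s\to\infty$. ∎

### A.3 Proof of Theorem 2

**Tightness.** If $d=0$, then $k^{\rm pool}=k_0$.

**Validity.** We may assume $k_0\ge1$. Put $W=V_{(k_0)}$, so that $\mathbb EW\le\alpha-1/t$. Define
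$$R_0=\mathbf 1\{W<x_-\},\qquad R_2=\mathbf 1\{\exists j,\ \exists s\le n:\ B_{j,s}(x_+)\le x_+s-\gamma n\}.$$
Hoeffding's inequality gives $\mathbb ER_0\le1/(8Kt)$ and $\mathbb ER_2\le1/(8t)$.

If the selected arm uses rank $0$ or $k^{\rm own}$, then
$$M\le x_-+R_1\le W+R_0+R_1. \tag{7}$$

Suppose instead that it uses $k=k^{\rm pool}\ge1$, and that $R_2=0$. Then $M\le x_+$. This is clear if $x_+=1$. Otherwise it follows from
$$k\le k_0-(a+\gamma)d=x_+s-\gamma n<B_{I_t,s}(x_+).$$
The other arms hold at most $x_+d+r_d+G$ values below $x_+$. So the pooled rank of $M$ is at most
$$k+x_+d+r_d+G\le k_0-\gamma d+G.$$
Since $M\le1$ also when $R_2=1$, we obtain
$$M\le V_{(k_0-g)}+R_2+R_3(g)\qquad\text{for every integer }0\le g\le\gamma d. \tag{8}$$

Taking $g=0$ and using Lemmas 1 and 2, we have in all cases
$$M-W\le R:=R_0+R_1+R_2+R_3(0),\qquad\mathbb ER\le\frac3{4t}. \tag{9}$$
Validity follows from (2).

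**Excess coverage.** It suffices to consider sequences with $d\to\infty$ along which $s/n$ and $\ell/m$ converge, the latter possibly to infinity. We have $a=\alpha+O(1/n)$ and $\gamma=O(\omega)$.

If $s/n\to1$, then $\gamma d=o(\sqrt{d\log d})$ and $r_d\sim\sigma\sqrt{d\log d}$. The rank $k^{\rm pool}$ gives
$$b\le(1+o(1))\,\sigma\sqrt{d\log d}/n\sim b^\star.$$

If $s/n\to0$, then $L(s)\sim\ell$ and $\alpha-x_-=o(b^\star)$. It follows that $\alpha-p_s\sim b^\star$. When $\ell/s\to0$ this comes from the quadratic expansion of $\mathrm{kl}$, and otherwise from continuity. Rounding costs nothing if $p_s=0$. If $p_s>0$, then $s\to\infty$ and rounding costs at most $2/s=o(b^\star)$.

If $s/n$ has a limit in $(0,1)$, then $k^{\rm own}$ gives $b=O(\omega)=O(b^\star)$. ∎

### A.4 Proof of Theorem 3(a)

Let arm 1 be the arm under consideration, and give arm 2 any continuous law. Set $i=1$ if $s\le d$, and $i=2$ otherwise. In this proof, $k_0=\lfloor\alpha t\rfloor-C$, where $C$ is the tightness constant.

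**Step 1: a policy with one decision.** Pull arm $i$ exactly $m$ times, and call these rewards $\mathcal H$. Consider two continuations.

- Pull the other arm through round $n$, then select arm 1. Arm 1 then has $s$ rewards. Call the conditional miss probability $\mu(\mathcal H)$, so that $\mathbb E\mu=\alpha-b(s,d)$. If $i=1$, then $\mu=1-F_1(U_{1,t})$. If $i=2$, then $\mu$ is a constant that does not depend on $F_2$.
- Stay with arm $i$ through round $t$. By tightness, the conditional miss probability is at least $w(\mathcal H)=\mathbb E[W\mid\mathcal H]$, where $W=V^{i,n}_{(k_0)}$.

Apply validity to the policy that takes the first continuation exactly when $\mu>w$. Since $\mathbb Ew=k_0/t$, every continuous instance satisfies
$$\mathbb E(\mu-w)_+\le\frac{C+1}t. \tag{10}$$

**Step 2: a formula for $w$.** Let $e(x)=B_{i,m}(x)-mx$. The quantity $w$ is the conditional probability that $V_{i,t}$ is among the $k_0$ smallest of $V_{i,1},\dots,V_{i,t}$.

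Given $\mathcal H$, the last $t-m$ of these variables are exchangeable. The first $m$ account for either $B_{i,m}(W)$ or $B_{i,m}(W)-1$ of the $k_0$ smallest. Hence $(t-m)w$ is within $1$ of $k_0-\mathbb E[B_{i,m}(W)\mid\mathcal H]$. Equivalently,
$$\big|\,tw-k_0+\mathbb E[e(W)\mid\mathcal H]\,\big|\le1. \tag{11}$$

DKW gives $\mathbb E\sup|e|=O(\sqrt m)$. By (4), (10) and (11), it follows that $\mathbb E(\mu-\alpha)_+=o(b^\star)$. It therefore suffices to prove, for each $\eta\in(0,1)$, that
$$\mathbb P(\mu>x_0)\to0,\qquad x_0=\alpha-(1-\eta)b^\star .$$

Suppose this fails along a sequence with $d\to\infty$. Along a subsequence there are constants $C_1,\kappa>0$ such that
$$\mathcal B=\{\mu>x_0,\ \sup|e|\le C_1\sqrt m\}$$
has probability at least $\kappa$. We regard $\mathcal B$ as a fixed set of reward vectors.

**Step 3: a change of measure.** For a constant $\eta'\in(0,\eta/2]$, put
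$$h=(1-\eta+\eta')\,b^\star\,\frac nd,\qquad x_1=\begin{cases}x_0+h,&i=1,\\x_0-h,&i=2.\end{cases}$$
We claim that, along a further subsequence and for small $\eta'$, the point $x_1$ stays in a compact subset of $(0,1)$ and
$$m\,\mathrm{kl}(x_0,x_1)\le(1-\eta/2)\,\ell. \tag{12}$$

If $\ell/m\to0$, then $x_0\to\alpha$ and $h\sim(1-\eta+\eta')\sigma\sqrt{2\ell/m}$. The quadratic expansion of $\mathrm{kl}$ gives (12).

Otherwise we may assume that $\ell/m$ is bounded below. Then $m=s=O(\log d)$, so $i=1$, $d/n\to1$ and $x_1=\alpha+\eta'b^\star+o(1)$. Convexity gives $\mathrm{kl}(x_0,\alpha)\le(1-\eta)\ell/m$. Continuity then gives (12) for small $\eta'$.

Let $\Psi$ be the piecewise linear function through $(0,0)$, $(x_0,x_1)$ and $(1,1)$. Replace $F_i$ by the continuous law $F_i'$ with $1-F_i'=\Psi(1-F_i)$. Primes refer to this new instance.

Recall that $x_0\in[\eta\alpha,\alpha]$. On $\mathcal B$,
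$$\log\frac{d\mathbb P}{d\mathbb P'}(\mathcal H)=m\,\mathrm{kl}(x_0,x_1)+O(h\,|e(x_0)|)\le(1-\eta/2)\ell+O(\sqrt\ell).$$
Hence, eventually,
$$\mathbb P'(\mathcal B)\ge\kappa\,e^{-(1-\eta/4)\ell}. \tag{13}$$

**Step 4: the gain on $\mathcal B$.** The centered counts in the two instances are related by
$$e'(\Psi(x))=e(x)+m(x-\Psi(x)).$$

If $i=1$, then on $\mathcal B$ we have $\mu'=\Psi(\mu)\ge x_0+h$ and $e'\ge-C_1\sqrt m-sh$. By (11), $w'\le\alpha+sh/n+o(b^\star)$.

If $i=2$, then $\mu'=\mu>x_0$, $h\to0$ and $x_0\to\alpha$. On $\mathcal B$ we have $\sup|e'|=o(m)$. So $W'\to\alpha$ in conditional probability, uniformly over $\mathcal B$. The function $(x-\Psi(x))/h$ is a nonnegative tent with peak $1$ at $x_0$. Therefore
$$\mathbb E'[e'(W')\mid\mathcal H]\ge(1-o(1))\,dh-C_1\sqrt m,$$
and (11) gives $w'\le\alpha-dh/n+o(b^\star)$.

In both cases, on $\mathcal B$,
$$\mu'-w'\ge x_0-\alpha+\frac{dh}n-o(b^\star)=(\eta'-o(1))\,b^\star .$$
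Apply (10) to the new instance and use (13). This gives $nb^\star=O(e^{(1-\eta/4)\ell})$, which contradicts (4) because $\ell\to\infty$. ∎

### A.5 Proof of Theorem 3(b)

Fix $\eta\in(0,1/5]$. For $\eta n\le s\le(1-\eta)n$, define
$$\beta=\sigma\,\frac dn\sqrt{\frac{\log n}m},\qquad k^{\rm mid}=\lfloor s(\alpha-(1+2\eta)\beta)\rfloor .$$
In this range, $\beta\sim b^\star$ and $\sigma\sqrt\eta\,\omega\le\beta\le\sigma\omega/\sqrt\eta$. Modify PCE in this range by using $k^{\rm mid}$ whenever it is the largest of the three ranks.

We show that the modified rule is valid for all $n\ge n_0(\eta,K,\alpha)$. This suffices. Use PCE for small $n$, and let $\eta$ decrease to zero slowly enough that $n\ge n_0(\eta,K,\alpha)$. The rank $k^{\rm mid}$ then handles sequences with $s/n$ converging in $(0,1)$, and Theorem 2 handles the limits $0$ and $1$.

We return to the notation of Appendix A.3. All error terms below are uniform over policies. The idea is to condition on the first time the policy has spent a fixed fraction of its pulls away from its most sampled arm. After that time every arm carries a margin of order $\omega$, while the remaining fluctuations have order $n^{-1/2}$.

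**Step 1: the stopping time.** Let $\zeta\in(0,\eta)$ be a small constant. The sequence $r-\max_jT_j(r)$ is nondecreasing in $r$. Let $\tau$ be the first round at which it reaches $\zeta n$.

If $\tau>n$, no arm lies in the modified range, so (9) holds. If $\tau\le n$, every arm has $d\ge\zeta n$ at round $t$.

On $\{\tau\le n\}$, let $i$ be a most sampled arm at time $\tau$, and put $s_1=T_i(\tau)\ge\zeta n/K$. Write $S_{j,s}=B_{j,s}(\alpha)-\alpha s$ and $S=S_{i,s_1}$. Let $\mathcal G$ be the event that $\tau\le n$ and
$$|S|\le(1+\eta)\sigma\sqrt{s_1\log n},\qquad\sum_{j\ne i}|S_{j,T_j(\tau)}|\le K\sqrt{2\zeta}\,n\omega .$$
This event is determined by the arms and uniforms used through time $\tau$.

For the first condition, apply the maximal Bernstein inequality on $O(1)$ blocks of ratio $1+\eta/2$ covering $[\zeta n/K,n]$. For the second, apply the maximal Hoeffding inequality over $s\le2\zeta n$. Together they give
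$$\mathbb P(\{\tau\le n\}\setminus\mathcal G)=O(n^{-(1+\eta)/2}). \tag{14}$$

Define the remaining fluctuation by
$$\Xi=\sum_j\max_{T_j(\tau)\le s\le n}|S_{j,s}-S_{j,T_j(\tau)}| .$$
The unused uniforms are i.i.d. given the past at time $\tau$. Doob's inequality gives
$$\mathbb E[\Xi\mathbf 1_{\mathcal G}]\le K\sqrt n\,\mathbb P(\mathcal G). \tag{15}$$

Let $\mathcal E$ be the event that Lemma 3, with a large enough constant $C$, holds for the pooled sample and for every arm prefix of length in $[\eta n,n]$. Then $\mathbb P(\mathcal E^c)=O(n^{-3})$.

**Step 2: every choice has a margin on $\mathcal E\cap\mathcal G$.** Put $\Theta=K\sqrt{2\zeta}\,\omega+\Xi/n$. By Lemma 3,
$$|W-\alpha+S/n|\le\Theta+o(\omega).$$

Suppose the selected arm uses rank $0$ or $k^{\rm own}$. We have $\gamma\ge0.7\omega$ and $|S|/n\le0.6\omega$. By (7),
$$M-W\le-0.1\omega+\Theta+R_1+o(\omega).$$

Suppose it uses $k^{\rm pool}$. Apply (8) with $g_1=\lfloor\gamma\zeta n\rfloor$, and then Lemma 3. This gives
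$$M-W\le-0.7\zeta\omega+R_2+R_3(g_1)+o(\omega).$$

Suppose it uses $k^{\rm mid}$. Lemma 3 gives
$$M-W\le-(1+2\eta)\beta+|S|\,\Big|\frac{\mathbf 1\{I_t=i\}}s-\frac1n\Big|+\frac{2\Theta}\eta+o(\omega).$$
If $I_t=i$, then $s_1\le s$, and the term containing $S$ is at most $(1+\eta)\sigma(d/n)\sqrt{\log n/s}$. If $I_t\ne i$, then $s_1\le d$, and that term is at most $(1+\eta)\sigma\sqrt{d\log n}/n$. Both quantities are at most $(1+\eta)\beta$. Hence
$$M-W\le-\sigma\eta^{3/2}\omega+\frac{2\Theta}\eta+o(\omega).$$

Choose $\zeta$ so that $2K\sqrt{2\zeta}/\eta\le\frac12\min(0.1,\sigma\eta^{3/2})$. Then there is $c>0$ such that, for large $n$, all three cases give
$$M-W\le-c\,\omega+\frac{2\Xi}{\eta n}+R+R_3(g_1).$$

**Step 3: expectations.** On $\mathcal E\cap\{\tau\le n\}\setminus\mathcal G$, inequality (9) and Lemma 3 give $M-W\le R+O(\omega)$. By (14), the $O(\omega)$ term contributes $o(1/n)$ to the expectation. The event $\mathcal E^c$ also contributes $o(1/n)$. Using (9), (15) and Lemma 2,
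$$
\mathbb E(M-W)\le\Big(\frac{2K}{\eta\sqrt n}-c\,\omega\Big)\mathbb P(\mathcal G)+\frac3{4t}+\frac1{8n}+o(1/n)\le\frac1t
$$
for large $n$. Since $\mathbb EW\le\alpha-1/t$, the modified rule is valid. ∎

### A.6 Proof of Theorem 4

For $y<q_A$, write $1-F_A(y)=\alpha+\delta$, where $\delta>0$.

**Part (a).** Fix $t$. Let $\tau$ be the first $s\in\{0,\dots,n\}$ for which the round-$t$ endpoint computed from the first $s$ rewards of $A$ is at most $y$. Put $\tau=\infty$ if there is none. Under any policy, $U_{A,t}\le y$ implies $\tau\le n$. The probability of the latter event does not depend on the policy.

Consider the policy that pulls $A$ exactly $\min(\tau,n)$ times, pulls another arm through round $n$, and then selects $A$. Let $W=V^{A,n}_{(\lfloor\alpha t\rfloor-C)}$. Validity and tightness give
$$\alpha\ge(\alpha+\delta)\,\mathbb P(\tau\le n)+\mathbb E[W\mathbf 1\{\tau>n\}].$$
Subtracting $\mathbb EW$ yields
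$$\frac{C+1}t\ge\frac\delta2\,\mathbb P(\tau\le n)-\mathbb P(W>\alpha+\delta/2).$$
The last probability is exponentially small in $n$, which proves (a).

**Part (b).** Under PCE, $U_{A,t}\le y$ requires that, for some $1\le s\le n$, fewer than $\max(k^{\rm own},k^{\rm pool})$ of the first $s$ rewards of $A$ exceed $y$.

For $k^{\rm own}$, Chernoff's bound shows that this has probability at most
$$e^{-L(s)-2s\delta^2}\le\frac{\sqrt s\,e^{-2s\delta^2}}{t\Lambda^2}.$$
For $k^{\rm pool}$, we have $k^{\rm pool}\le(\alpha+\gamma)s-\gamma n$. Once $\gamma\le\delta/2$, Hoeffding's inequality bounds the probability by $e^{-2\delta\gamma n}$. Both bounds are summable over $s\le n$ and $t$. Hence
$$\sum_t\mathbb P(U_{A,t}\le y)<\infty. \tag{16}$$

Choose $y<q_A$ and $\eta>0$ so that $\pi=1-F_j(y)$ satisfies $\pi+\eta<\alpha-\eta$. Beyond a fixed round we have $x_-\ge\alpha-\eta$. For large $N$, we also have $L(s)\le(1+\eta)\log N$ at all rounds $t\le N$. At these rounds, $p_s\ge\pi+\eta$ whenever
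$$s>s_N:=\frac{(1+\eta)\log N}{\mathrm{kl}(\pi+\eta,\alpha-\eta)} .$$

Suppose the greedy policy selects $j$ at such a round, with $s>s_N$ and $U_{A,t}>y$. Then $U_{j,t}>y$, so at least $\lfloor s(\pi+\eta)\rfloor$ of the first $s$ rewards of $j$ exceed $y$. These events have probabilities summable in $s$, and each $s$ accounts for at most one pull. Together with (16), this gives $\mathbb ET_j(N)\le s_N+O(1)$. Let $\eta\downarrow0$ and $y\uparrow q_A$.

The lower bound is the argument of Burnetas and Katehakis (1996). Reweight $F_j$ to have mass $\alpha+\eta$ above $q_A$, adding a continuous component there if $\pi_j=0$. The relative entropy from $F_j$ to the new law is $\mathrm{kl}(\pi_j,\alpha+\eta)$, and arm $j$ becomes uniquely optimal. The chain rule and data processing (Garivier et al., 2019) give
$$
\mathbb ET_j(N)\,\mathrm{kl}(\pi_j,\alpha+\eta)\ge\mathrm{kl}\Big(\frac{\mathbb ET_j(N)}N,\frac{\mathbb E'T_j(N)}N\Big)\ge(1-o(1))\log N .
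$$
Let $\eta\downarrow0$.

**Part (c).** The lower bound is validity. For the upper bound, consider rounds with $k_0\ge1$, which are all but finitely many. The rank of PCE satisfies $k\ge k_0-C_2d$ for a constant $C_2$.

The $k$-th smallest value of a subsample is at least the pooled one, so $M\ge V_{(k)}$. Thus $V_{(k_0)}-M$ is at most $C_2d$ times the largest pooled spacing. That spacing exceeds $3\log t/n$ with probability at most $t^{-2}$. Using equality in (2),
$$
\alpha-\mathbb P(Y_t>U_{I_t,t})\le\frac2t+\frac1{t^2}+\mathbb P(I_t\ne A)+\frac{3C_2\log t}n\,\mathbb E[n-T_A(n)] .
$$
Summing over $t\le N$ gives $O(\log^3N)$. ∎
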